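# Truthful Monetization of Edge Service: Near-Optimal Regret for Identified Users with Additive Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Edge Service Provider (ESP) that learns its price from sales meets the same Mobile Users (MUs) many times, so a patient MU may buy less today in order to be quoted less tomorrow. We study an ESP that recognizes its MUs, commits to a policy, and sees only their responses to the prices it posts. Valuations are arbitrary but fixed in advance, payoffs add up over requests, and each MU acts alone and sees only his own offers. We first show that truthfulness forces the distribution of an MU's prices to be independent of his own valuations. We then design a *relay policy* under which sincere buying is an exactly dominant strategy. Suppose that prices and demands lie in $[0,1]$ and that there are $M$ requests, of which $\tau_n$ come from MU $n$ and $N_t$ arrive in slot $t$. Tuned to these counts, the policy has regret $O(\mathcal R\sqrt{\ln M})$ against the best fixed price, where
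$$\mathcal R=M^{2/3}+\sqrt{\textstyle\sum_n\tau_n^2}+\sqrt{\textstyle\sum_tN_t^2}.$$
For every request pattern, every truthful posted-price policy has worst-case regret $\Omega(\mathcal R)$. We also prove a weaker guarantee for MUs whose slots are coupled by a data cap.

## 1 Introduction

### 1.1 Background and Motivation

An ESP sells computation to MUs whose demand it does not know. Wang, Gao, Wang, and Luo [1] proposed a bandit pricing policy for this market. It earns a constant fraction of the best fixed-price revenue, less an additive loss. Their model has two features that are in tension.

- The *same* MUs return in every slot, and each maximizes his payoff over the whole horizon.
- Every payment updates the distribution from which *all* later prices are drawn.

The analysis in [1] treats the MUs as price takers. An MU who understands the policy need not behave as one, since his purchases move his future prices. This raises our first question.

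**Question 1.** *What must a learning policy look like if no MU is to gain from manipulating it?*

A natural remedy is to compute each MU's price from the other MUs' data. With bandit feedback, this leaves an indirect channel open. His purchases change the prices offered to the others, hence their data, and hence his own price. The ESP could close the channel by learning only from non-adaptive exploration. The standard analysis of that approach gives regret of order $M^{3/4}$ on $M$ requests, whereas adaptive exploration gives about $M^{2/3}$ with sincere buyers [2].

**Question 2.** *Can the ESP explore adaptively, under adversarial demand, while no MU has any influence on his own prices?*

Some loss is unavoidable, because a single patient buyer can force linear regret [3].

**Question 3.** *How much revenue does truthfulness cost?*

### 1.2 Main Results and Key Contributions

We assume that the ESP recognizes returning MUs, may quote them different prices, and commits to its policy. MUs neither collude nor change identity, and each sees only his own offers. Except in the last item below, valuations are fixed in advance and payoffs are additive over requests.

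- *Structure of Truthful Policies:* If a policy is truthful for all linear valuations, the distribution of an MU's price cannot depend on his own valuations. If all MUs appear in every slot and share one price distribution, as in [1], truthfulness forces linear regret (Theorem 1).
- *A Truthful Policy with Adaptive Exploration:* We give a policy under which sincere buying is dominant for every realization of its random bits. Among any $K\ge2$ offers with payments in $[0,1]$, its regret after tuning to the request counts is at most
$$28\sqrt{\big(KM+\textstyle\sum_n\tau_n^2+\sum_tN_t^2\big)\ln K}.$$
The number of offers and the number of visits per MU enter additively (Theorem 2 and Corollary 1). The policy also has a guarantee of the form studied in [1] (Corollary 2).
- *The Cost of Truthfulness:* For prices and demands in $[0,1]$ and every known request pattern, we determine the minimax regret of truthful posted pricing up to a factor $O(\sqrt{\ln M})$ (Theorem 3). Up to that factor, truthfulness is free if no MU makes more than $M^{1/3}$ requests.
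- *Binding Data Caps:* When $N$ MUs appear in all $T$ slots and react to their past prices, a second policy still denies each MU any influence on his prices. Against the realized demand curves, assumed nonincreasing, its regret is near-optimal if $N\ge T^{3/2}$ or $T\ge N^{3/2}$ (Theorem 4).

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 studies the MU's incentives, and Section 5 studies the ESP's pricing problem. Section 6 treats data caps, and Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

Two lines of work are relevant: pricing with strategic buyers, and bandit learning with restricted information flow.

### 2.1 Pricing with Strategic Buyers

Amin *et al.* [3] showed that sublinear regret against a single strategic buyer requires him to discount the future. Later work on this model, most recently [4], keeps that assumption.

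For many buyers, Liu *et al.* [5] and Abernethy *et al.* [6] used differential privacy to make the gain from manipulation small. Huh and Kandasamy [7] made truth-telling an exact Nash equilibrium for general mechanisms, without personalized offers. Their regret is $O((\ln K+1/\beta)\sqrt{\tau M})$ for $K$ mechanisms, $M$ rounds, and at most $\tau$ visits per agent. They require full type reports and a commitment mechanism that penalizes every false report by at least $\beta>0$. Posted prices do not give full reports, and no such penalty exists when valuations vary continuously.

Pricing a buyer from other buyers' data goes back to random-sampling auctions [8]. Goldberg and Hartline [9] showed that truthful one-shot auctions cannot be competitive while charging one common price. Theorem 1 is a dynamic analogue of their result. Kanoria and Nazerzadeh [10] set a bidder's reserve price from the other bidders' past bids, in a stochastic model with observed bids.

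### 2.2 Bandit Learning with Restricted Information Flow

The policy of [1] is a version of EXP3 [11] that explores prices in proportion to their size, as in Blum and Hartline [12]. We use the same exploration distribution. In pay-per-click auctions, deterministic truthful mechanisms must separate exploration from exploitation [13].

For *stochastic* rewards, it is known that a few layers, each learning from earlier ones, can attain near-optimal regret. Examples are batched bandits [14] and the multi-level disclosure policies of Immorlica *et al.* [15]. Our layers run concurrently and face adversarial rewards, so a price that looks bad cannot be eliminated.

Our analysis borrows linear multiplicative updates [16], weight sharing [17], the use of negative regret to pay for variance [18], and leave-one-out stability [19]. Delay and the number of arms were already known to enter bandit regret additively [20].

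This paper differs from these studies in combining exact dominant strategies, posted-price feedback, and adversarial continuous valuations, with a near-matching lower bound. Its main technical point is an update that pays for the variance passed to the next layer while remaining linear in the weights.

## 3 System Model

There are $N$ MUs and $T$ slots. A fixed *request pattern* $\mathcal S$ consists of pairs $s=(n,t)$, each meaning that MU $n$ requests service in slot $t$. In the *full pattern* of [1], every MU appears in every slot. Table 1 lists the main notation.

**Table 1: Key notation.**

| Symbol | Meaning |
|---|---|
| $M$ | Total number of requests |
| $\tau_n$, $N_t$ | Number of requests of MU $n$, and in slot $t$ |
| $K$ | Number of candidate offers |
| $r_s(k)$ | Sincere payment of request $s$ under offer $k$ |
| $h_k$, $H$ | Payment bound of offer $k$, and $H=\sum_kh_k$ |
| $V^\star$ | Revenue of the best fixed offer |
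| $V(\mathcal P)$ | Revenue of policy $\mathcal P$ |

### 3.1 Service Model

In each slot, the ESP simultaneously makes one offer to each request of that slot. It then observes the purchases and payments. An offer is usually a unit price for CPU cycles, but it may be any tariff. Under offer $k\in\{1,\dots,K\}$, the payment lies in a known range $[0,h_k]$ with $h_k>0$.

### 3.2 MU Model

Request $s$ has a continuous valuation $v_s$ on a compact set of quantities in $[0,\bar c]$ that contains zero. Valuations are arbitrary and are fixed before the ESP draws its random bits. An MU's payoff is the sum, over his requests, of valuation minus payment. He may know the policy and all valuations, but during play he observes only his own offers.

An MU is *sincere* if he always buys a quantity that maximizes the payoff of the current request. We assume that a maximizer exists and that ties are broken by a fixed rule. For unit prices, he takes the largest maximizer. The resulting payment is $r_s(k)$.

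Our lower bounds use only *linear valuations*, meaning $v_s(z)=\theta_sz$ with $z,\theta_s\in[0,1]$, and prices in $[0,1]$.

The MUs of [1] fit this model in two cases. One is a constant marginal price for wireless data, as under an unlimited or purely usage-based plan. The other is that each slot is a whole billing month, so the data cap acts inside $v_s$. Section 6 treats caps that couple different slots.

### 3.3 ESP Revenue

For a finite set of offers, the benchmark is
$$V^\star=\max_k\sum_{s\in\mathcal S}r_s(k).$$
For an interval of unit prices, the benchmark $V^{\rm opt}$ is the supremum of the sincere revenue over fixed prices in that interval. The *regret* of a policy $\mathcal P$ is the benchmark minus $\mathbb E[V(\mathcal P)]$ under sincere play.

## 4 MU Decision Problem: Analysis and Insights

We use a weak incentive requirement for negative results and a strong one for positive results.

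**Definition 1 (Truthful Policy).** A policy is *truthful* if sincere play is a Nash equilibrium for every valuation profile.

**Definition 2 (One-Way Policy).** A policy is *one-way* if, for every value of its random bits, the MUs can be ordered so that each MU's offers are determined by the actions of the MUs before him.

**Proposition 1.** *Under a one-way policy, fix the random bits and the other MUs' strategies. Then an MU's offers do not depend on his own actions. If payoffs are additive, sincere play is a dominant strategy.*

The next theorem is a converse at the level of price distributions.

**Theorem 1.** *Let a posted-price policy be truthful for all linear valuations.*

1. *Under sincere play, the distribution of the price offered to request $(n,t)$ does not depend on the valuations of MU $n$.*
2. *Suppose also that the pattern is full and that, for every profile and slot, all MUs' prices have the same distribution. Then the regret is at least $NT/4$ on some profile.*

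The policy of [1] draws all prices of a slot from one distribution. By Theorem 1, no policy of this kind is both truthful and of sublinear regret. Different MUs must be priced from different data.

## 5 ESP Pricing Problem

We describe the relay policy in Section 5.1, analyze it in Section 5.2, and show that it is near-optimal in Section 5.3.

### 5.1 Pricing Policy

#### 5.1.1 Cohorts

The policy has one parameter, an integer $L\ge0$. We write $\epsilon=2^{-L}$. For $j=0,\dots,L$, define
$$\rho_j=\frac{4^j}{\sum_{i=0}^L4^i},\qquad \mu_j=2^{-j},\qquad \gamma_j=\frac{\mu_j}{4H}.$$
Each MU $n$ is placed independently and permanently in a cohort $J_n$, with $\Pr[J_n=j]=\rho_j$. Cohort $j$ has exploration rate $\mu_j$ and learning rate $\gamma_j$. It learns only from the sales to cohort $j-1$.

#### 5.1.2 Basic Idea

A cohort that exploits well rarely offers a price that currently looks bad. That price may still be the best one in hindsight. The next cohort then inherits a noisy estimate of it and may not use its own sales to correct the estimate.

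We therefore reinforce an offer in proportion to its *probability*, which includes exploration, instead of its weight. An offer kept alive mainly by exploration then recovers faster than it would under exponential weights. This gives the cohort a revenue surplus exactly when it passes on a noisy estimate, and the surplus covers the next cohort's loss.

#### 5.1.3 Policy Description

Let $q(k)=h_k/H$, and let $\|\cdot\|$ be the $\ell_1$ norm. Define the matrix
$$S_j=(1-\mu_j)I+\mu_j\,q\mathbf 1^{\top}.$$
It has nonnegative entries and preserves the norm of nonnegative vectors.

> **Algorithm 1: Relay Policy $\mathcal P$**
>
> 1. Set $w_j=\mathbf 1\in\mathbb R^K$ for $j=0,\dots,L$.
> 2. In each slot $t$, carry out Lines 3–5.
> 3. Set $P_{j,t}=S_jw_j/\|w_j\|$ for every $j$.
> 4. For each request $s=(n,t)$, draw an offer $k_s\sim P_{J_n,t}$ independently and receive the payment $a_s$.
> 5. Process the slot's requests in a fixed order. For $s=(n,t)$ with $J_n<L$, put $j=J_n+1$ and update
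> $$w_j(k_s)\leftarrow w_j(k_s)+\gamma_j\,\frac{a_s}{P_{j-1,t}(k_s)}\,(S_jw_j)(k_s).\tag{1}$$

*Lines 3–4:* Cohort 0 always draws from $q$. Later cohorts are larger and explore less.

*Line 5:* The denominator in (1) is the probability with which the offer was actually drawn. The factor $(S_jw_j)(k_s)$ uses the current weights, including earlier updates from the same slot. Thus each update is a linear map of $w_j$.

### 5.2 Performance Analysis

Let $\bar r_s=\max_kr_s(k)$. Let $A_n$ and $B_t$ be the sums of $\bar r_s$ over the requests of MU $n$ and of slot $t$, respectively. We measure how concentrated the revenue is by
$$\Gamma=\min\Big\{\sum_nA_n^2+\sum_tB_t^2,\ \ \big(\max_nA_n+\max_tB_t\big)V^\star\Big\}.$$

Give every request an independent random seed that generates its offer. Let $P^{-n}_{j,t}$ be the value of $P_{j,t}$ when MU $n$ is deleted and all other cohort labels and seeds are kept. It is independent of $J_n$, and it equals $P_{j,t}$ whenever $J_n\ge j$. Therefore, under sincere play,
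$$\mathbb E[V(\mathcal P)]=\sum_{j=0}^L\rho_jR_j,\qquad R_j=\sum_{s=(n,t)}\mathbb E\big\langle P^{-n}_{j,t},r_s\big\rangle.\tag{2}$$

The first lemma limits the effect of one MU and one slot. Let $\tilde P_{j,s}$ be $S_jw_j/\|w_j\|$ just before Line 5 processes $s=(n,t)$. Let $\mathcal G_s$ be generated by all cohort labels and by the seeds of the requests $(n',t')$ with $n'\ne n$ and $t'<t$.

**Lemma 1.** *Under sincere play, for $1\le j\le L$ and on the event $J_n=j-1$,*
$$\mathbb E\big[\tilde P_{j,s}(k)\mid\mathcal G_s\big]\le e^{2\gamma_j(A_n+B_t)}\,P^{-n}_{j,t}(k)\qquad\text{for all }k.$$

Although single importance weights in (1) can be large, they do not appear in this bound.

Now fix an offer $k^\star$ that attains $V^\star$, and define
$$D_j=\sum_{s=(n,t)}r_s(k^\star)\,\mathbb E\bigg[\frac{\mu_jq(k^\star)}{P^{-n}_{j,t}(k^\star)}\bigg].$$
The ratio is the share of the probability of $k^\star$ that comes from exploration. Hence $0\le D_j\le V^\star$ and $D_0=V^\star$.

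**Lemma 2.** *Under sincere play, for $1\le j\le L$,*
$$R_j\ge(1-2\mu_j)V^\star+D_j-\frac{D_{j-1}}4-6\gamma_j\Gamma-\frac{\ln K}{\rho_{j-1}\gamma_j}.$$

Cohort $j$ thus gains $D_j$ and costs its successor $D_j/4$. The successor is four times as large in expectation, so the two terms cancel in (2). This yields the main theorem.

**Theorem 2.** *In the model of Section 3, the relay policy is one-way, so sincere play is dominant. For every request pattern, every valuation profile, and every $\epsilon=2^{-L}$, sincere play gives*
$$\mathbb E[V(\mathcal P)]\ge(1-3\epsilon)V^\star-\frac{3\epsilon\,\Gamma}{H}-\frac{32H\ln K}{\epsilon}.$$

A poor choice of $L$ costs revenue but never affects incentives. The next two corollaries give two ways to choose it. Write $C=\sum_n\tau_n^2+\sum_tN_t^2$.

**Corollary 1.** *Suppose that $K\ge2$, all $h_k=1$, and the ESP knows $M$ and $C$. With a suitable $L$, the regret against $V^\star$ is at most $28\sqrt{(KM+C)\ln K}$.*

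If no MU and no slot has more than $K$ requests, this matches the order of the EXP3 bound for sincere buyers who arrive one at a time.

**Corollary 2.** *Consider unit prices in $[p_{\min},\bar E]$ with $p_{\min}>0$. Suppose that the ESP knows bounds $\tau_n\le\tau$ and $N_t\le\nu$. For $\alpha\in(0,1]$, let $K=1+\lfloor\log_{1+\alpha}(\bar E/p_{\min})\rfloor$. With the prices $p_{\min}(1+\alpha)^{k-1}$ and a suitable $L$,*
$$\mathbb E[V(\mathcal P)]\ge(1-2\alpha)V^{\rm opt}-\frac{192\,\bar E\bar c}{\alpha}\Big(\frac2\alpha+\tau+\nu\Big)\ln K.$$

The additive loss in [1], for MUs assumed to be price takers, has order $N\bar E\bar c\,\alpha^{-3}\ln K$. For the full pattern with $N\ge T$, the loss in Corollary 2 is of no larger order.

### 5.3 The Cost of Truthfulness

**Theorem 3.** *In the model of Section 3, let unit prices and quantities lie in $[0,1]$. Fix any request pattern with $M\ge2$, known to the ESP, and let*
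$$\mathcal R=M^{2/3}+\sqrt{\textstyle\sum_n\tau_n^2}+\sqrt{\textstyle\sum_tN_t^2}.$$
*The following bounds on regret against $V^{\rm opt}$ hold with absolute constants.*

1. *The tuned relay policy has regret $O(\mathcal R\sqrt{\ln M})$ on every profile.*
2. *Every truthful posted-price policy has regret $\Omega(\mathcal R)$ on some profile of linear valuations.*

The proof shows that the first and third terms of $\mathcal R$ are unavoidable even if the MUs are sincere by assumption. Up to the logarithmic factor, incentives therefore add only the second term. For the full pattern, $\mathcal R$ has order $T\sqrt N+N\sqrt T$.

## 6 Pricing under Binding Data Caps

A cap that binds across slots makes an MU's demand depend on his earlier prices. Different cohorts may then have different demand, and Theorem 2 does not apply. We give a simpler policy with a weaker guarantee for this case.

Consider the full pattern. Before the prices of slot $t$ are drawn, MU $n$ fixes a nonincreasing demand curve $z_{n,t}:[0,1]\to[0,1]$, which may depend arbitrarily on his own history. After normalization, the shadow-price strategy of [1] has this form.

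The *rotation policy* splits the MUs into $G$ nearly equal groups and the horizon into $G$ nearly equal consecutive periods. Block $(a,b)$ consists of the requests of group $a$ in period $b$. Each value of $b-a$ has its own EXP3 learner, which updates after each of its blocks. A learner meets the groups in increasing order, so it never returns to a group from which it has learned.

**Theorem 4.** *For the full pattern and demand curves as above, the rotation policy is one-way. With suitable parameters, its revenue $V$ satisfies*
$$\sup_{p\in[0,1]}\mathbb E\Big[\sum_{n,t}p\,z_{n,t}(p)\Big]-\mathbb E[V]=O\Big(\big(T\sqrt N+N\sqrt T+(NT)^{4/5}\big)\sqrt{\ln(2NT)}\Big).$$

By Proposition 1, each MU now faces prices that he cannot influence, as the online strategy of [1] presumes. The benchmark uses the realized demand curves. It does not account for how the MUs would have paced their caps under a constant price.

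If $N\ge T^{3/2}$ or $T\ge N^{3/2}$, the term $(NT)^{4/5}$ is dominated by the others. Theorem 3 then shows that the bound is optimal among one-way policies, up to the logarithmic factor.

## 7 Conclusion and Future Work

We studied an ESP that learns from identified, returning, strategic MUs. For additive payoffs and valuations fixed in advance, dominant-strategy truthfulness is compatible with adaptive exploration. Its cost in regret is $\sqrt{\sum_n\tau_n^2}$, up to a logarithmic factor. Several questions remain open.

- We do not know whether the term $(NT)^{4/5}$ is necessary under binding caps.
- Our incentive guarantee does not cover coalitions, or one MU who holds accounts in several cohorts.
- It would be useful to compete with a large class of feature-based pricing rules at a cost logarithmic in its size.

## Appendix A

**Proof of Proposition 1.** Fix all random bits, including those of the other MUs. Each other MU's actions are then a function of his own offers. By induction along the order, the offers and actions of the MUs before $n$ do not depend on the actions of $n$. Hence neither do the offers to $n$. Against a fixed sequence of offers, an additive payoff is maximized request by request. ∎

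**Proof of Theorem 1.**

*Part I.* Fix the other MUs' valuations. Number the requests of MU $n$ in time order, with values $\theta_1,\theta_2,\dots$ and prices $p_1,p_2,\dots$. Under sincere play, the law of $p_l$ depends only on $\theta_1,\dots,\theta_{l-1}$. The expected payoff from request $l$ is $F_l=\mathbb E(\theta_l-p_l)^+$.

Fix $i$ and all values other than $\theta_i$. Let $\Phi(a)=\sum_{l>i}F_l$ when $\theta_i=a$. Take $a<a'$. An MU with one of these two values can act at request $i$ as if he had the other. He then obtains the other value's future payoff, and loses at most $(a'-a)\Pr[a<p_i\le a']$ at request $i$. Truthfulness in both directions gives
$$|\Phi(a')-\Phi(a)|\le(a'-a)\Pr[a<p_i\le a'].$$
Split $[a,a']$ into $m$ equal intervals and add these inequalities. Since the law of $p_i$ does not depend on $\theta_i$, we get $|\Phi(a')-\Phi(a)|\le1/m$ for every $m$. Hence $\Phi$ is constant.

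Now fix $l>i$ and set all values after request $l$ to zero. Then $\sum_{i<l'<l}F_{l'}+F_l$ does not depend on $\theta_i$. Taking $\theta_l=0$ shows the same for the first sum, which does not involve $\theta_l$. So $F_l$ does not depend on $\theta_i$, for any $\theta_l\in[0,1]$. The function $\theta_l\mapsto\mathbb E(\theta_l-p_l)^+$ determines the law of $p_l$, which proves the first claim.

*Part II.* Change the valuations one MU at a time. By Part I, the common price law of each slot never changes. Let $x$ be the average over slots of the probability that the price is at most $1/2$. If all values are $1/2$, the regret is at least $(1-x)NT/2$. If all values are $1$, it is at least $xNT/2$. One of these is at least $NT/4$. ∎

## Appendix B

**Proof of Lemma 1.** Condition on $\mathcal G_s$, with $J_n=j-1$. For $t'\le t$, the distribution $P_{j-1,t'}$ depends only on cohorts below $j-1$ and slots before $t'$. It is therefore fixed, and it is unchanged by deleting MU $n$.

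Write $u=S_jw_j$, and let $e_k$ be the $k$th unit vector. By (1), a request $s'=(n',t')$ of cohort $j-1$ with offer $k$ maps $u$ to $(I+X_{s'})u$, where
$$X_{s'}=\gamma_j\frac{r_{s'}(k)}{P_{j-1,t'}(k)}\,S_je_ke_k^\top .$$
This matrix has nonnegative entries.

Among the requests of cohort $j-1$ processed before $s$, call $s'$ *free* if $n'=n$ or $t'=t$. The matrices of the other requests are fixed by the conditioning. The matrices of the free requests are conditionally independent, with
$$\mathbb E[X_{s'}\mid\mathcal G_s]=\gamma_jS_j\operatorname{diag}(r_{s'}).$$

Let $\tilde u$ be the result of applying all these updates in order. Let $u^-$ be the result of skipping the free ones. Then
$$\tilde P_{j,s}=\frac{\tilde u}{\|\tilde u\|},\qquad P^{-n}_{j,t}=\frac{u^-}{\|u^-\|},\qquad \tilde u\ge u^-,$$
where vector inequalities are entrywise.

Every vector $u$ on the trajectory leading to $u^-$ has the form $S_jw$ with $w\ge0$. Thus $u\ge\mu_j\|u\|q$, which gives $S_ju\le2u$. Consequently,
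$$\big(I+\gamma_jS_j\operatorname{diag}(r_{s'})\big)u\le(1+2\gamma_j\bar r_{s'})\,u.\tag{3}$$

By conditional independence, $\mathbb E[\tilde u\mid\mathcal G_s]$ is obtained by replacing each free matrix with its mean. Compare this trajectory with that of $u^-$, one update at a time. A non-free update applies the same nonnegative matrix to both and preserves any bound on their entrywise ratio. By (3), a free update multiplies that bound by at most $1+2\gamma_j\bar r_{s'}$. Hence
$$\mathbb E[\tilde u\mid\mathcal G_s]\le\prod_{s'\text{ free}}(1+2\gamma_j\bar r_{s'})\,u^-\le e^{2\gamma_j(A_n+B_t)}u^-.$$
Since $\tilde P_{j,s}\le\tilde u/\|u^-\|$, the lemma follows. ∎

**Proof of Lemma 2.** For $s=(n,t)$, write
$$r^\star_s=r_s(k^\star),\qquad \tilde b_s=\frac{\mu_jq(k^\star)}{\tilde P_{j,s}(k^\star)},\qquad \beta_{i,s}=\mathbb E\bigg[\frac{\mu_iq(k^\star)}{P^{-n}_{i,t}(k^\star)}\bigg]\in[0,1].$$
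Thus $D_i=\sum_sr^\star_s\beta_{i,s}$. The proof has three parts. In the first two, we take $J_n=j-1$ and average over the seed of $s$ only. Neither $\tilde P_{j,s}$ nor $P_{j-1,t}$ depends on that seed.

*Part I: Growth of the total weight.* The update for $s$ multiplies $\|w_j\|$ by
$$1+\gamma_j\,r_s(k_s)\,\frac{\tilde P_{j,s}(k_s)}{P_{j-1,t}(k_s)}.$$
Since $\ln(1+x)\le x$, the expected increase of $\ln\|w_j\|$ is at most $\gamma_j\langle\tilde P_{j,s},r_s\rangle$.

*Part II: Growth of the best offer's weight.* By the definition of $S_j$,
$$(1-\tilde b_s)\,(S_jw_j)(k^\star)=(1-\mu_j)\,w_j(k^\star)>0.$$
Hence $\tilde b_s<1$, and
$$\frac{(S_jw_j)(k^\star)}{w_j(k^\star)}=\frac{1-\mu_j}{1-\tilde b_s}\ge\kappa,\qquad\text{where }\kappa=(1-\mu_j)(1+\tilde b_s).$$
Note that $\kappa>0$ and $1-2\mu_j+\tilde b_s\le\kappa\le2$.

Put $P=P_{j-1,t}(k^\star)$. With probability $P$, the weight $w_j(k^\star)$ is multiplied by at least $1+\gamma_jr_s^\star\kappa/P$. Otherwise it is unchanged. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, the expected increase of $\ln w_j(k^\star)$ is at least
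$$\gamma_jr^\star_s\Big(\kappa-\frac{2\gamma_jh_{k^\star}}P\Big)\ge\gamma_jr^\star_s\Big(1-2\mu_j+\tilde b_s-\frac{\mu_{j-1}q(k^\star)}{4P}\Big).$$
Here we used $2\gamma_jh_{k^\star}=\mu_{j-1}q(k^\star)/4$.

*Part III: Passing from cohort $j-1$ to cohort $j$.* Define
$$\tilde y_s=\mathbb E\big[\langle\tilde P_{j,s},r_s\rangle\mid J_n=j-1\big],\qquad \tilde\beta_s=\mathbb E\big[\tilde b_s\mid J_n=j-1\big].$$
Initially $\ln\|w_j\|-\ln w_j(k^\star)=\ln K$, and this difference is never negative. Also $P_{j-1,t}=P^{-n}_{j-1,t}$ when $J_n=j-1$. Sum Parts I and II over the requests, take expectations, and divide by $\rho_{j-1}\gamma_j$. This gives
$$\sum_s\tilde y_s\ge(1-2\mu_j)V^\star+\sum_sr_s^\star\tilde\beta_s-\frac{D_{j-1}}4-\frac{\ln K}{\rho_{j-1}\gamma_j}.\tag{4}$$

Let $\delta_s=2\gamma_j(A_n+B_t)$. Lemma 1, Jensen's inequality for $x\mapsto1/x$, and the independence of $P^{-n}_{j,t}$ from $J_n$ give
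$$\tilde\beta_s\ge e^{-\delta_s}\beta_{j,s}\ge\beta_{j,s}-\delta_s,\qquad R_j\ge\sum_se^{-\delta_s}\tilde y_s.\tag{5}$$

Let $\Gamma_1$ and $\Gamma_2$ be the first and second expressions in the definition of $\Gamma$. Then
$$\sum_s\bar r_s\delta_s=2\gamma_j\Gamma_1,\qquad V^\star\max_s\delta_s\le2\gamma_j\Gamma_2.$$
Both quantities bound $\sum_sr^\star_s\delta_s$, so this sum is at most $2\gamma_j\Gamma$. By (4) and (5), we obtain $\sum_s\tilde y_s\ge Y$, where
$$Y=(1-2\mu_j)V^\star+D_j-\frac{D_{j-1}}4-2\gamma_j\Gamma-\frac{\ln K}{\rho_{j-1}\gamma_j}\le2V^\star.$$

Finally, we use the bound on $R_j$ in (5) in two ways. Since $0\le\tilde y_s\le\bar r_s$,
$$R_j\ge Y-\sum_s\bar r_s\delta_s=Y-2\gamma_j\Gamma_1.$$
With $\delta=\max_s\delta_s$, we also have
$$R_j\ge e^{-\delta}Y^+\ge Y-2\delta V^\star\ge Y-4\gamma_j\Gamma_2.$$
Therefore $R_j\ge Y-4\gamma_j\Gamma$, as claimed. ∎

**Proof of Theorem 2.** Given the random bits, $P_{j,t}$ is determined by the payments of cohorts below $j$, whether or not they are sincere. Ordering the MUs by cohort shows that the policy is one-way.

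For the revenue bound, note that $R_0\ge0=(1-2\mu_0)V^\star+D_0$. Insert this and Lemma 2 into (2). Since $\rho_j=4\rho_{j-1}$, the terms $D_j$ telescope to $\rho_LD_L\ge0$. Hence
$$\mathbb E[V(\mathcal P)]\ge V^\star-\Big(2V^\star+\frac{3\Gamma}{2H}\Big)\sum_{j=0}^L\rho_j\mu_j-4\ln K\sum_{j=1}^L\frac1{\gamma_j}.$$
The theorem follows from
$$\sum_{j=0}^L\rho_j\mu_j=\frac3{2^{L+1}+1}\le\frac{3\epsilon}2,\qquad\sum_{j=1}^L\frac1{\gamma_j}\le\frac{8H}\epsilon.\qquad∎$$

**Proof of Corollary 1.** Here $H=K$, $V^\star\le M$, and $\Gamma\le C$. Put $Z=KM+C$ and $x=\epsilon/K$. By Theorem 2, the regret is at most $3xZ+32(\ln K)/x$. Let $x^*=4\sqrt{(\ln K)/Z}$.

If $Kx^*\le1$, choose $L$ so that $x^*/2<x\le x^*$. The regret is then at most $(12+16)\sqrt{Z\ln K}$.

If $Kx^*>1$, then $M<16K\ln K$. For any $L$, the regret is at most $M\le4\sqrt{KM\ln K}$. ∎

**Proof of Corollary 2.** Sincere demand is nonincreasing in the price. Indeed, if $z$ and $z'$ are optimal at prices $p>p'$, adding the two optimality inequalities gives $(p-p')(z'-z)\ge0$. Rounding a price down to the grid therefore shows that $V^\star\ge V^{\rm opt}/(1+\alpha)$.

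Take $h_k=\bar c\,p_{\min}(1+\alpha)^{k-1}$, so that $H\le2\bar E\bar c/\alpha$. Put $\Lambda=H+\bar E\bar c(\tau+\nu)$. Since $\Gamma\le\bar E\bar c(\tau+\nu)V^\star$, Theorem 2 gives
$$\mathbb E[V(\mathcal P)]\ge\Big(1-\frac{3\epsilon\Lambda}H\Big)V^\star-\frac{32H\ln K}\epsilon.$$
Choose $L$ with $\alpha H/(6\Lambda)<\epsilon\le\alpha H/(3\Lambda)$. The right side is then at least $(1-\alpha)V^\star-192\Lambda(\ln K)/\alpha$. The claim follows from $(1-\alpha)/(1+\alpha)\ge1-2\alpha$. ∎

## Appendix C

**Proof of Theorem 3.**

*Upper bound.* Use the prices $k/K$ for $k=1,\dots,K$, with $K=\lceil M^{1/3}\rceil$. Since demand is nonincreasing, rounding down gives $V^\star\ge V^{\rm opt}-M/K$. Corollary 1 then bounds the regret by
$$M^{2/3}+28\sqrt{(2M^{4/3}+C)\ln M}=O\big(\mathcal R\sqrt{\ln M}\big).$$

*Lower bound.* It suffices to prove a lower bound for each term of $\mathcal R$ separately.

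*Part I: The number of requests.* Kleinberg and Leighton [2] proved the following. Any randomized strategy that posts prices sequentially to $M$ sincere unit-demand buyers, and observes only whether they buy, has expected regret $\Omega(M^{2/3})$ on some fixed sequence of values in $[0,1]$. With linear valuations and sincere play, a policy in our model is such a strategy once the requests are listed slot by slot.

*Part II: Returning MUs.* Give each MU one value $\theta_n$ for all his requests, independently and uniformly from $\{1/2,1\}$. Let $x_n(\theta)$ and $y_n(\theta)$ be his expected total quantity and payment given $\theta_n=\theta$.

A sincere low-value MU has $y_n(1/2)\le x_n(1/2)/2$. A high-value MU can imitate him, so truthfulness gives
$$x_n(1)-y_n(1)\ge x_n(1/2)-y_n(1/2).$$
Together these imply $y_n(1)+y_n(1/2)\le x_n(1)\le\tau_n$. The expected revenue is therefore at most $M/2$.

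Let $\sigma_n=4\theta_n-3\in\{-1,1\}$ and $W=\sum_n\sigma_n\tau_n$. Price $1/2$ earns $M/2$, and price $1$ earns $(M+W)/2$. So the expected regret is at least $\mathbb E[W^+]/2=\mathbb E|W|/4$. Since $\mathbb EW^4\le3(\mathbb EW^2)^2$, Hölder's inequality gives $\mathbb E|W|\ge\sqrt{\mathbb EW^2/3}$. Some profile thus has regret at least $\frac17\sqrt{\sum_n\tau_n^2}$.

*Part III: Simultaneous requests.* Give all requests of slot $t$ one value $\theta_t$, independently and uniformly from $\{1/2,1\}$. Under sincere play, the prices of slot $t$ are independent of $\theta_t$. Each request therefore pays at most $1/2$ in expectation. The calculation of Part II, with $N_t$ in place of $\tau_n$, gives regret at least $\frac17\sqrt{\sum_tN_t^2}$. ∎

## Appendix D

**Proof of Theorem 4.** Set
$$G=\min\{N,T,\lfloor(NT)^{2/5}\rfloor\},\qquad K=\lceil\sqrt G\rceil+1,\qquad m=4NT/G^2.$$
Each block has at most $m$ requests. Use the prices $k/K$, and write $r_s(k)=(k/K)\,z_s(k/K)$.

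Within a block $\mathcal B$, its learner draws all offers independently from one distribution $P_{\mathcal B}$. Afterwards it computes
$$\hat\ell_{\mathcal B}(k)=\sum_{s\in\mathcal B}\frac{(1-r_s(k))\,\mathbf 1\{k_s=k\}}{P_{\mathcal B}(k)}.$$
The distribution $P_{\mathcal B}$ is proportional to $\exp(-\eta\sum_{\mathcal B'}\hat\ell_{\mathcal B'})$, where $\mathcal B'$ ranges over that learner's earlier blocks. Those blocks belong to earlier groups and earlier periods, so the policy is well defined and one-way.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the usual exponential-weights bound. For each learner and each $k$,
$$\sum_{\mathcal B}\big(\langle P_{\mathcal B},\hat\ell_{\mathcal B}\rangle-\hat\ell_{\mathcal B}(k)\big)\le\frac{\ln K}\eta+\frac\eta2\sum_{\mathcal B}\sum_{k'}P_{\mathcal B}(k')\,\hat\ell_{\mathcal B}(k')^2.$$
Each demand curve is fixed before its offer is drawn. Hence the left side has expectation $\mathbb E\sum_s\big(r_s(k)-r_s(k_s)\big)$, summed over the learner's requests.

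Given the history before $\mathcal B$, the number of draws of $k'$ in the block is binomial with parameters $|\mathcal B|$ and $P_{\mathcal B}(k')$. The estimate $\hat\ell_{\mathcal B}(k')$ is at most this number divided by $P_{\mathcal B}(k')$. Therefore
$$\mathbb E\sum_{k'}P_{\mathcal B}(k')\,\hat\ell_{\mathcal B}(k')^2\le m^2+mK.$$

There are fewer than $2G$ learners and $G^2$ blocks in total. Sum over them and take $\eta=2\sqrt{\ln K/(Gm(m+K))}$. The regret against any grid price is at most
$$2\sqrt{G^3m(m+K)\ln K}\le\Big(\frac{8NT}{\sqrt G}+4\sqrt{NTGK}\Big)\sqrt{\ln K}.$$
Since the demand curves are nonincreasing, rounding a price down to the grid costs at most $NT/K\le NT/\sqrt G$.

Finally, $K\le3\sqrt G$ and $G^{5/4}\le\sqrt{NT}$ imply $\sqrt{NTGK}\le\sqrt3\,NT/\sqrt G$. The total regret is thus $O\big(NT\sqrt{(\ln K)/G}\big)$. Substituting the value of $G$ proves the theorem. ∎
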